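# Sharp Threshold Decay Conditions for Event-Triggered ADMM in Strongly Convex Constrained Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggered alternating direction method of multipliers (ADMM) that Jia, Bai, Shi and Shi proposed for optimal consensus by model predictive control (MPC). Their convergence theorem requires summable triggering thresholds and a relative-interior constraint qualification. For smooth strongly convex costs, compact convex local sets and a fixed connected undirected graph, we remove both requirements. Under a larger step-size range, the primal iterates converge to the optimum of every feasible problem if the thresholds at iteration $q$ are $O(q^{-1/2})$. This order is exact: beneath every nonincreasing bound that is not $O(q^{-1/2})$, we construct nonincreasing thresholds for which the algorithm fails on a two-agent problem. If the constraint qualification holds, or if the consensus sets are polyhedral, it suffices that the thresholds tend to zero, and we also obtain a last-iterate error bound.

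## I. Introduction

In MPC-based optimal consensus, agents choose their inputs and a common reference trajectory together [1], [2]. Each control update then requires the distributed solution of a convex program in which every agent has its own constraints. Event triggering reduces the traffic of this inner iteration: an agent stays silent until its variable has moved a threshold distance from its last broadcast. The designer must therefore know how slowly the thresholds may decay.

The standard requirement is summability. It is used for communication-censored ADMM [3], [4] and for the event-triggered linearized augmented Lagrangian method of Liu, Li and Shi [5], which also covers costs that are not strongly convex. Jia, Bai, Shi and Shi [1] adapted the latter approach to the two-block problem of consensus MPC. Their Theorem 1, the closest earlier result, assumes nonincreasing summable thresholds and a common relative-interior point of the local consensus sets.

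Nonsummable thresholds are understood when the unperturbed iteration contracts. This covers strongly convex smooth problems without constraints [5, Theorem 2], and the setting of Er, Trimpe and Muehlebach [6], where the agents' costs are smooth and a server holds the nonsmooth term. These arguments do not directly apply to the algorithm of [1] with a general convex set at each agent. For proximal point methods, bounded errors have been treated under coercivity [7] and by regularization [8]. Convergence without a constraint qualification has been studied for exact ADMM [9] and for the augmented Lagrangian method with summable errors [10].

Two questions remain for the algorithm of [1]: *which thresholds guarantee convergence*, and *how does the answer depend on the constraint sets*? For smooth strongly convex costs and compact convex sets, a class containing all the MPC problems of [1], we prove the following.

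1. Thresholds of order $O(q^{-1/2})$ give convergence on every feasible problem, without summability, monotonicity or a constraint qualification (Theorem 1).
2. Under the qualification of [1], or with polyhedral consensus sets, all vanishing thresholds give convergence, with a last-iterate error bound (Theorem 2).
3. As conditions on a nonincreasing upper bound for the thresholds, both decay requirements are necessary (Theorem 3 and Corollary 1). The errors in the counterexamples are produced by the triggering rule itself.

Our step-size range is also larger than that of [1]. Its form is known for periodic communication from Li and Yan [11]; we show that it survives event triggering.

The proofs use three further known ideas: the proximal interpretation of multiplier updates [12], the comparison of consecutive ADMM steps [13], and a potential that adds a primal term to the dual gap [14]. Lemma 4 is a quantitative instance of the good asymptotic behavior studied by Auslender and Crouzeix [15].

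**Notation:** All spaces are finite-dimensional and Euclidean, and $\|x\|_P^2=x^TPx$. We write $\mathcal P_{\mathcal S}$ for the projection onto $\mathcal S$, and $\operatorname{ri}$ and $\operatorname{conv}$ for the relative interior and the convex hull.

## II. Preliminaries and Problem Formulation

Consider $N\ge2$ agents on an unweighted graph with Laplacian $\mathcal L$, neighbor sets $\mathcal N_i$ and degrees $l_{ii}$. Agent $i$ holds a private variable $\mathbf v_i$ and a consensus variable $\mathbf z_i\in\mathbb R^d$. Stack these variables into $V$ and $Z$, and put $W=(V,Z)$ and $\tilde{\mathcal L}=\mathcal L\otimes I_d$.

**Problem 1.**
$$
\min_{V,Z}\ J(V,Z)=\sum_{i=1}^N J_i(\mathbf v_i,\mathbf z_i)\quad\text{s.t.}\quad \mathbf v_i\in\bar{\mathbb V}_i,\quad \mathbf z_i\in\bar{\mathbb Z}_i,\quad \tilde{\mathcal L}Z=0 .
$$

**Assumption 1.** The graph is undirected, connected and time-invariant.

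**Assumption 2.** Problem 1 is feasible, and all $\bar{\mathbb V}_i$ and $\bar{\mathbb Z}_i$ are compact and convex. On the whole space, each $J_i$ is $\mu$-strongly convex, with $\mu>0$, and has an $L_i$-Lipschitz gradient.

Let $\bar{\mathbb V}$ and $\bar{\mathbb Z}$ be the products of the local sets, and let $\mathbb W=\bar{\mathbb V}\times\bar{\mathbb Z}$. Problem 1 has a unique solution $W^\star=(V^\star,Z^\star)$, with value $J^\star$.

**Remark 1.** In [1], the predicted state sequence is an affine function $F_i\mathbf v_i+f_i$ of the inputs, and
$$
J_i=\|F_i\mathbf v_i+f_i-\mathbf z_i\|_{\mathbf Q_i}^2+\|\mathbf v_i\|_{\mathbf R_i}^2,\qquad \mathbf Q_i,\mathbf R_i\succ0 .
$$
The quadratic part vanishes only at the origin, and the tightened constraint sets are compact and convex. Hence every feasible MPC problem of [1] satisfies Assumption 2.

## III. Convergence with Event-Triggered Communication

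### A. The Algorithm

We analyze Algorithm 1 of [1], run without its stopping test.

**Algorithm 1** ([1]). Choose $\mathbf v_i^0$ and $\mathbf z_i^0$, and set $\hat{\mathbf z}_i^0=\mathbf z_i^0$ and $Y_i^0=0$. For $q=0,1,\dots$, compute
$$
\begin{aligned}
\mathbf v_i^{q+1}&=\arg\min_{\mathbf v\in\bar{\mathbb V}_i}\Big\{J_i(\mathbf v,\mathbf z_i^q)+\tfrac12\|\mathbf v-\mathbf v_i^q\|_{P_{vi}}^2\Big\},\\
\mathbf z_i^{q+1}&=\mathcal P_{\bar{\mathbb Z}_i}\Big\{\mathbf z_i^q-p_{zi}\Big[\nabla_{\mathbf z_i}J_i(\mathbf v_i^{q+1},\mathbf z_i^q)+Y_i^q+\rho\sum_{j\in\mathcal N_i}(\hat{\mathbf z}_i^q-\hat{\mathbf z}_j^q)\Big]\Big\},\\
\hat{\mathbf z}_i^{q+1}&=\begin{cases}\mathbf z_i^{q+1}&\text{if }\|\mathbf z_i^{q+1}-\hat{\mathbf z}_i^q\|\ge\sigma_i^{q+1}\quad\text{(broadcast)},\\ \hat{\mathbf z}_i^q&\text{otherwise},\end{cases}\\
Y_i^{q+1}&=Y_i^q+\rho\sum_{j\in\mathcal N_i}(\hat{\mathbf z}_i^{q+1}-\hat{\mathbf z}_j^{q+1}).
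\end{aligned}
$$

The thresholds $\sigma_i^q$ are nonnegative, and we put $\sigma^q=\max_i\sigma_i^q$. The communication error $e^q=\hat Z^q-Z^q$ satisfies $\|e^q\|\le\sqrt N\sigma^q$. Our parameter condition is
$$
\rho>0,\qquad P_{vi}\succeq0,\qquad 0<p_{zi}<\frac{2}{L_i+3\rho l_{ii}}\quad\text{for all } i. \tag{1}
$$

### B. Convergence Analysis

The first theorem needs no regularity of the constraints.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (1) hold. If $\sigma^q=O(q^{-1/2})$, then $W^q\to W^\star$ from every initial point.*

*Proof.* See Appendix A. ∎

**Remark 2.** Theorem 1 contains [1, Theorem 1]. Nonincreasing summable thresholds are $o(1/q)$, and the conditions $P_{vi}\succ0$ and $0<p_{zi}<1/(L_i+2\rho l_{ii})$ of [1] imply (1). The remaining hypothesis of [1],
$$
\operatorname{ri}(\bar{\mathbb Z})\cap\ker\tilde{\mathcal L}\ne\emptyset, \tag{2}
$$
is not needed.

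When (2) does hold, the thresholds may decay arbitrarily slowly.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (1) hold. Suppose that (2) holds or that every $\bar{\mathbb Z}_i$ is a polyhedron. Then there is a constant $C$, independent of the thresholds and the initial point, such that*
$$
\limsup_{q\to\infty}\|W^q-W^\star\|^2\le C\limsup_{q\to\infty}\sigma^q. \tag{3}
$$
*In particular, $\sigma^q\to0$ implies $W^q\to W^\star$. If $\sigma^q\le\bar\sigma_q$ for a nonincreasing sequence $\bar\sigma_q\to0$, then*
$$
\|W^q-W^\star\|^2=O\big(1/q+\bar\sigma_{\lfloor q/2\rfloor}\big). \tag{4}
$$

*Proof.* See Appendix B. ∎

## IV. Sharpness of the Threshold Conditions

An *envelope* is a nonincreasing sequence $\bar\sigma_q$ of positive numbers.

**Theorem 3.** *Let $\bar\sigma$ be an envelope with $\sup_q\sqrt q\,\bar\sigma_q=\infty$, and let $\rho,p>0$. There exist*

- *an instance satisfying Assumptions 1 and 2, with $N=2$, $d=4$ and $J_i=\|\mathbf v_i\|^2+\|\mathbf z_i-z^\circ\|^2$ for some $z^\circ$,*
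- *initial points in the local sets, and*
- *positive nonincreasing thresholds $\sigma_1^q=\sigma_2^q\le\bar\sigma_q$,*

*such that Algorithm 1 with $p_{z1}=p_{z2}=p$ satisfies $\limsup_q\|Z^q-Z^\star\|>0$. In this instance, zero is a Lagrange multiplier of the consensus constraint.*

*Proof.* See Appendix C. ∎

Thus the existence of a multiplier cannot replace (2) in Theorem 2.

Call an envelope *safe* for a class of instances if $W^q\to W^\star$ for every instance in the class, all parameters satisfying (1), all initial points, and all thresholds with $\sigma^q\le\bar\sigma_q$.

**Corollary 1.** *Consider instances satisfying Assumptions 1 and 2.*

*(a) An envelope is safe for all of them if and only if $\bar\sigma_q=O(q^{-1/2})$.*

*(b) An envelope is safe for those satisfying (2) if and only if $\bar\sigma_q\to0$. The same holds for those with polyhedral sets $\bar{\mathbb Z}_i$.*

*Both statements remain true if only nonincreasing thresholds are admitted.*

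*Proof.* Part (a) follows from Theorems 1 and 3. Part (b) follows from Theorem 2 and Example 1 below. ∎

**Remark 3.** The instance of Theorem 3 also has the MPC form of [1]. Take horizon one, identity weights, the model $\hat x^+=\hat x+v$, initial state $z^\circ$ and tightened input set $\{0\}$. Use the two sets of Appendix C as terminal consensus sets, and large boxes for all other sets. The first block of $\mathbf z_i$ stays at $z^\circ$ if it starts there, and the second block follows the trajectory of Theorem 3.

## V. Analytical Examples

In both examples, $N=2$, $d=1$ and $\bar{\mathbb V}_i=\{0\}$.

**Example 1 (nonvanishing envelope).** Suppose $\bar\sigma_q\to2\lambda>0$. Take $\bar{\mathbb Z}_i=[-\lambda,\lambda]$, $J_1=v^2+(z-\lambda)^2$, $J_2=v^2+(z+\lambda)^2$, $\mathbf z_i^0=0$ and $\sigma_i^q=2\lambda$. The sets are polyhedral and satisfy (2). No broadcast occurs, so $Y^q=0$. Since (1) gives $|1-2p_{zi}|<1$, we obtain $Z^q\to(\lambda,-\lambda)$, whereas $Z^\star=0$.

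**Example 2 (critical step size).** Take $\bar{\mathbb Z}_i=[-1,1]$, $J_i=v^2+z^2$, zero thresholds, $\mathbf z_2^0=-\mathbf z_1^0$ and $p_{zi}=p=2/(2+3\rho)$. While the projections are inactive, $(\mathbf z_1^q,Y_1^q)$ evolves by the matrix
$$
\begin{bmatrix}-\alpha&-p\\-2\rho\alpha&1-2\rho p\end{bmatrix},\qquad \alpha=\frac{2+\rho}{2+3\rho}\in(0,1).
$$
Its eigenvalues are $-1$ and $\alpha$, and neither coordinate vector is an eigenvector. For small $\mathbf z_1^0\ne0$, the projections therefore stay inactive and $\mathbf z_1^q$ approaches a nonzero two-cycle. Hence equality cannot be allowed in the step-size bound of (1).

## VI. Conclusion

For smooth strongly convex costs and compact convex local sets, we have determined which threshold envelopes make the algorithm of [1] converge. The condition is $O(q^{-1/2})$ for general feasible problems, and decay to zero under (2) or polyhedrality.

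The results concern the optimization at one MPC update, and they do not bound the number of broadcasts. The failing thresholds of Theorem 3 lie beneath the given envelope and need not equal it. We do not know whether failure can also be forced for a prescribed sequence such as $\sigma_i^q=(q+1)^{-1/4}$.

## Appendix A – Proof of Theorem 1

Put $S=\rho\tilde{\mathcal L}$ and $\mathcal Y=\operatorname{range}S$, and let $\Pi$ be the orthogonal projector onto $\mathcal Y$. Then $Y^{q+1}=Y^q+S\hat Z^{q+1}\in\mathcal Y$ and $\Pi Z^\star=0$. In Appendices A and B, $c$ and $C$ denote positive constants that depend only on the problem data and the parameters. They may change from line to line.

For $Y\in\mathcal Y$, let $W(Y)=(V(Y),Z(Y))$ minimize $J(W)+\langle Y,Z\rangle$ over $\mathbb W$. Define the disagreement and the dual gap by
$$
u(Y)=\Pi Z(Y),\qquad g(Y)=J^\star-J(W(Y))-\langle Y,u(Y)\rangle .
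$$
The proof rests on three lemmas, none of which needs $g$ to have a minimizer.

**Lemma 1.** *The function $g$ is finite and convex on $\mathcal Y$, and $\inf g=0$. For all $Y,Y'\in\mathcal Y$,*
$$
g(Y)-g(Y')\le\langle u(Y),Y'-Y\rangle,\qquad g(Y)\ge\tfrac\mu2\|W(Y)-W^\star\|^2. \tag{5}
$$

*Proof.* We have $g(Y)=\max_{W\in\mathbb W}\{J^\star-J(W)-\langle Y,Z\rangle\}$. This gives finiteness, convexity and the first inequality. The second follows from strong convexity, because $J+\langle Y,Z\rangle$ takes the value $J^\star$ at $W^\star$.

Let $W_k$ minimize $J+\frac k2\|\Pi Z\|^2$ over $\mathbb W$, and put $Y_k=k\Pi Z_k$. The first-order conditions show that $W_k=W(Y_k)$, so $g(Y_k)\le J^\star-J(W_k)$. Since $J(W_k)+\frac k2\|\Pi Z_k\|^2\le J^\star$ and $\mathbb W$ is compact, every cluster point of $W_k$ is feasible. Hence $\liminf J(W_k)\ge J^\star$, and $g(Y_k)\to0$. ∎

Let $\epsilon_q=\max\{\sigma^{q-1},\sigma^q,\sigma^{q+1}\}$ and $u^q=u(Y^q)$.

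**Lemma 2.** *Under (1), there are numbers $K_q\ge0$ such that $\Phi_q=g(Y^q)+K_q$ satisfies, for all $q\ge1$,*
$$
\Phi_{q+1}\le\Phi_q-c\big(\|u^{q+1}\|^2+K_{q+1}\big)+C\epsilon_q^2, \tag{6}
$$
$$
\|W^{q+1}-W^\star\|^2\le C\big(\Phi_{q+1}+\epsilon_q^2\big). \tag{7}
$$

*Proof.* Let $P_V=\operatorname{diag}\{P_{vi}\}$ and $P_Z=\operatorname{diag}\{p_{zi}\}\otimes I_d$. Write
$$
a^q=Z^q-Z^{q-1},\quad b^q=V^q-V^{q-1},\quad \Delta_q=\|a^q\|^2+\|b^q\|^2,\quad G^q=(V^{q+1},Z^q).
$$
The optimality conditions of the two primal updates give, for all $W\in\mathbb W$,
$$
\Big\langle\nabla J(G^q)+\big(P_Vb^{q+1},\ P_Z^{-1}a^{q+1}+Y^q+S\hat Z^q\big),\ W-W^{q+1}\Big\rangle\ge0. \tag{8}
$$

*Step 1: consecutive increments.* Add (8) with $W=W^q$ to (8) at index $q-1$ with $W=W^{q+1}$. Abbreviate $a=a^q$, $a^+=a^{q+1}$, $b=b^q$, $b^+=b^{q+1}$ and $\delta=\nabla J(G^q)-\nabla J(G^{q-1})$. Using $Y^q-Y^{q-1}=S\hat Z^q$, we obtain
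$$
\begin{aligned}
&\langle\delta,(b^+,a^+)\rangle+\langle P_V(b^+-b),b^+\rangle+\langle P_Z^{-1}(a^+-a)+SZ^q+Sa,\ a^+\rangle\\
&\qquad\le-\langle S(2e^q-e^{q-1}),a^+\rangle\le C\epsilon_q\|a^+\|.
\end{aligned} \tag{9}
$$

Define
$$
E_q=\tfrac12\|b^q\|_{P_V}^2+\tfrac12\|a^q\|_{P_Z^{-1}-S/2}^2+\tfrac12\|Z^q\|_S^2 .
$$
Since $S\preceq2\rho\operatorname{diag}\{l_{ii}\}\otimes I_d$, condition (1) gives
$$
P_Z^{-1}-\tfrac34S\succ\tfrac12L_h,\qquad L_h=\operatorname{diag}\{L_i\}\otimes I_d. \tag{10}
$$
In particular, $E_q\ge0$. We use the identity $2\langle P(x^+-x),x^+\rangle=\|x^+\|_P^2-\|x\|_P^2+\|x^+-x\|_P^2$, together with
$$
\begin{aligned}
\langle SZ^q,a^+\rangle&=\tfrac12\|Z^{q+1}\|_S^2-\tfrac12\|Z^q\|_S^2-\tfrac12\|a^+\|_S^2,\\
\langle Sa,a^+\rangle&=\tfrac14\|a^+\|_S^2+\tfrac14\|a\|_S^2+\tfrac18\|a^++a\|_S^2-\tfrac38\|a^+-a\|_S^2 .
\end{aligned}
$$
They show that the second and third terms of (9) sum to at least
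$$
E_{q+1}-E_q+\tfrac12\|a^+-a\|_{P_Z^{-1}-3S/4}^2 .
$$

For the first term of (9), note that $G^q-G^{q-1}=(b^+,a)$. For each agent, $\langle\delta_i,(b_i^+,a_i)\rangle$ is at least $\mu\|(b_i^+,a_i)\|^2$ by strong convexity. It is also at least $\|\delta_i\|^2/L_i$ by cocoercivity [16, Theorem 2.1.5]. Combine these bounds with weights $\theta$ and $1-\theta$, and apply Young's inequality to $\langle\delta_i,(0,a_i^+-a_i)\rangle$. This yields
$$
\langle\delta,(b^+,a^+)\rangle\ge\theta\mu\big(\|b^+\|^2+\|a\|^2\big)-\frac{\|a^+-a\|_{L_h}^2}{4(1-\theta)} .
$$

By (10), for a small fixed $\theta>0$ the left side of (9) is at least
$$
E_{q+1}-E_q+c\big(\|b^+\|^2+\|a\|^2+\|a^+-a\|^2\big).
$$
Since $\|a^+\|^2\le2\|a\|^2+2\|a^+-a\|^2$, Young's inequality on the right side of (9) gives a constant $c_1>0$ with
$$
E_{q+1}\le E_q-c_1\Delta_{q+1}+C\epsilon_q^2. \tag{11}
$$

*Step 2: the dual gap.* Rewrite (8) as
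$$
\big\langle\nabla J(W^{q+1})+(0,Y^{q+1})+h^{q+1},\ W-W^{q+1}\big\rangle\ge0, \tag{12}
$$
where
$$
h^{q+1}=\nabla J(G^q)-\nabla J(W^{q+1})+\big(P_Vb^+,\ P_Z^{-1}a^++S(\hat Z^q-\hat Z^{q+1})\big).
$$
Thus $\|h^{q+1}\|^2\le C(\Delta_{q+1}+\epsilon_q^2)$. Test (12) at $W(Y^{q+1})$, and add the optimality condition of $W(Y^{q+1})$ tested at $W^{q+1}$. Strong convexity gives
$$
\|W^{q+1}-W(Y^{q+1})\|^2\le\mu^{-2}\|h^{q+1}\|^2\le C(\Delta_{q+1}+\epsilon_q^2). \tag{13}
$$
Since $S$ is positive definite on $\mathcal Y$, (5) and (13) give constants $c_2,C_2>0$ with
$$
\begin{aligned}
g(Y^{q+1})-g(Y^q)&\le-\langle u^{q+1},S\hat Z^{q+1}\rangle\\
&\le-\tfrac12\|u^{q+1}\|_S^2+\tfrac12\|\hat Z^{q+1}-Z(Y^{q+1})\|_S^2\\
&\le-c_2\|u^{q+1}\|^2+C_2(\Delta_{q+1}+\epsilon_q^2).
\end{aligned} \tag{14}
$$

*Step 3: combination.* Put $K_q=c_1^{-1}(C_2+2)E_q+\Delta_q$. By (11) and (14),
$$
\Phi_{q+1}\le\Phi_q-\Delta_{q+1}-c_2\|u^{q+1}\|^2+C\epsilon_q^2 .
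$$
By (13),
$$
K_{q+1}\le C\big(\Delta_{q+1}+\|\Pi Z^{q+1}\|^2\big)\le C\big(\Delta_{q+1}+\|u^{q+1}\|^2+\epsilon_q^2\big).
$$
These two inequalities imply (6). Finally, (7) follows from (5), (13) and $\Delta_{q+1}\le K_{q+1}$. ∎

Convexity alone gives a slope of order $1/R$ at points of norm at most $R$ where $g\ge\varepsilon$. In finite dimension, the constant in this bound can be made arbitrarily large.

**Lemma 3.** *For all $\varepsilon,A>0$ there is $R_0$ such that $R\ge R_0$, $Y\in\mathcal Y$, $\|Y\|\le R$ and $g(Y)\ge\varepsilon$ imply $\|u(Y)\|\ge A/R$.*

*Proof.* Otherwise there are $R_k\to\infty$ and $Y_k$ with $\|Y_k\|\le R_k$, $g(Y_k)\ge\varepsilon$ and $\|u(Y_k)\|<A/R_k$. Passing to a subsequence, assume $Y_k/R_k\to\omega$. Choose $Y^\circ$ with $g(Y^\circ)\le\varepsilon/2$.

By (5), $g(Y_k)\le g(Y^\circ)+A\|Y_k-Y^\circ\|/R_k$, so $g(Y_k)$ is bounded. For each fixed $\lambda\ge0$, continuity and convexity then give
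$$
g(Y^\circ+\lambda\omega)=\lim_k g\Big(\big(1-\tfrac{\lambda}{R_k}\big)Y^\circ+\tfrac{\lambda}{R_k}Y_k\Big)\le g(Y^\circ).
$$
Applying (5) again,
$$
\frac\varepsilon2\le g(Y_k)-g(Y^\circ+R_k\omega)\le A\Big\|\frac{Y_k-Y^\circ}{R_k}-\omega\Big\|\to0,
$$
which is a contradiction. ∎

**Proof of Theorem 1.** We first show that $\|Y^q\|=O(\sqrt q)$. The thresholds are bounded and $\mathbb W$ is compact, so $h^q$ is bounded. Taking $W=W^\star$ in (12) shows that $\langle Y^q,Z^q\rangle$ is bounded above.

On $\mathcal Y$, use the norm $|Y|=\|Y\|_{S^\dagger}$, where $S^\dagger$ is the pseudoinverse. For some constant $B_0$,
$$
|Y^q|^2-|Y^{q-1}|^2\le2\langle Y^q,\hat Z^q\rangle\le B_0\big(1+\sigma^q|Y^q|\big).
$$
Hence $M_q=\max_{j\le q}|Y^j|$ satisfies $M_q^2\le B_0q+B_0M_q\sum_{j\le q}\sigma^j$. The sum is $O(\sqrt q)$, so $M_q=O(\sqrt q)$.

Choose $B$ with $\epsilon_q^2\le B/q$ and $\|Y^{q+1}\|\le B\sqrt q$ for all $q\ge1$. With $c,C$ from (6), put $A=(CB+1)/c$, and fix $\varepsilon>0$. For all large $q$, the following two implications hold:

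- If $g(Y^{q+1})\ge\varepsilon/2$, then $\|u^{q+1}\|^2\ge A/q$. This is Lemma 3 with radius $B\sqrt q$ and constant $B\sqrt A$.
- If $K_{q+1}\ge\varepsilon/2$, then $K_{q+1}\ge A/q$.

By (6), for all large $q$,
$$
\Phi_{q+1}\ge\varepsilon\quad\Longrightarrow\quad\Phi_{q+1}\le\Phi_q-1/q .
$$
Since $\sum1/q=\infty$, there are arbitrarily large $q$ with $\Phi_q<\varepsilon$. The same implication keeps $\Phi$ below $\varepsilon$ afterwards. Thus $\Phi_q\to0$, and (7) gives $W^q\to W^\star$. ∎

## Appendix B – Proof of Theorem 2

**Lemma 4.** *If (2) holds or every $\bar{\mathbb Z}_i$ is a polyhedron, then $\|u(Y)\|\ge c\min\{g(Y),1\}$ on $\mathcal Y$.*

*Proof.* The convex set $D=\Pi\bar{\mathbb Z}$ contains $0$. Under (2) we have $0\in\operatorname{ri}D$, because linear maps commute with relative interiors [17, Theorem 6.6]. In the polyhedral case, $D$ coincides with a cone near $0$. In both cases there is $r>0$ such that $ru/\|u\|\in D$ for every nonzero $u\in D$.

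The function $\varphi(Z)=\min_{V\in\bar{\mathbb V}}J(V,Z)$ is finite and convex on the whole space. The subdifferential sum rule holds when the relative interiors of the domains meet, and a polyhedral function may use its domain in place of the relative interior [17, Theorem 23.8]. Apply this rule at $Z^\star$ to $\varphi$ and the indicators of $\bar{\mathbb Z}$ and $\ker\tilde{\mathcal L}$. It gives $Y^\star\in\mathcal Y$ such that
$$
J^\star\le J(W)+\langle Y^\star,Z\rangle\quad\text{for all }W\in\mathbb W .
$$

Let $u=u(Y)$ satisfy $\|u\|\le r/2$. The last inequality gives $J^\star-J(W(Y))\le\|Y^\star\|\|u\|$. If $u\ne0$, choose $W'\in\mathbb W$ with $\Pi Z'=ru/\|u\|$. Optimality of $W(Y)$ gives
$$
-\Big(\frac r{\|u\|}-1\Big)\langle Y,u\rangle\le J(W')-J(W(Y))\le C,
$$
so $-\langle Y,u\rangle\le2C\|u\|/r$. Hence $g(Y)\le C\|u(Y)\|$ whenever $\|u(Y)\|\le r/2$, which proves the lemma. ∎

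**Proof of Theorem 2.** One of $g(Y^{q+1})$ and $K_{q+1}$ is at least $\Phi_{q+1}/2$. Lemmas 2 and 4 therefore give constants $c_0,C_0>0$ with
$$
\Phi_{q+1}+c_0\min\{\Phi_{q+1},1\}^2\le\Phi_q+c_0(C_0\epsilon_q)^2 .
$$
Let $m\ge1$, and suppose $\sigma^j\le s\le1/(2C_0)$ for all $j\ge m-1$. Put $x_j=\max\{\Phi_j-C_0s,0\}$. If $x_{j+1}>0$, then $\min\{\Phi_{j+1},1\}\ge\min\{x_{j+1},\frac12\}+C_0s$. Consequently,
$$
x_{j+1}+c_0\min\{x_{j+1},\tfrac12\}^2\le x_j\qquad(j\ge m), \tag{15}
$$
and this is trivially true when $x_{j+1}=0$.

Thus $x_j\to0$ and $\limsup\Phi_j\le C_0s$. Together with (7), this proves (3) when $\limsup\sigma^q<1/(2C_0)$. In the remaining case, (3) follows from the compactness of $\mathbb W$.

To prove (4), take $q$ large, $m=\lfloor q/2\rfloor+1$ and $s=\bar\sigma_{\lfloor q/2\rfloor}$. We already know that $\Phi_j\to0$, so $x_m\le1/2$. If $x_q>0$, then (15) gives
$$
\frac1{x_{j+1}}\ge\frac1{x_j}+\frac{c_0}{1+c_0}\qquad(m\le j<q).
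$$
Hence $\Phi_q\le C_0s+C/(q-m)$, and (7) gives (4). ∎

## Appendix C – Proof of Theorem 3

Symbols introduced here are local to this appendix. In the construction, outdated broadcasts first drive the dual variable outward along a zigzag path. A drop in the threshold then moves the primal iterate a fixed distance from the optimum. This cycle repeats at infinitely many scales.

### 1) The instance

Put $r=1+(1+p)/(\rho p)$, $z^\circ=(0,0,0,-2\rho r)$ and $\kappa_n=10^{-3n}$. Choose integers $m_1,m_2,\dots$ successively so that
$$
s_n=\tfrac15\min\{\bar\sigma_{m_n},m_n^{-1/4}\},\qquad R_n=\frac{30r}{\kappa_ns_n}
$$
satisfy
$$
m_n\ge\frac{6r}{(\kappa_ns_n)^2},\qquad s_1\le10^{-4},\qquad s_{n+1}R_n\le r. \tag{16}
$$
This is possible because $\min\{\bar\sigma_m,m^{-1/4}\}$ tends to zero while $\min\{m\bar\sigma_m^2,\sqrt m\}$ is unbounded. From (16) we get
$$
s_{n+1}\le s_n/100,\qquad \kappa_{n+1}R_n\ge100r,\qquad R_{n+1}\ge3R_n .
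$$

Let $\mathbf e=(0,0,0,1)$ and $\mathbf a_0=(\frac12,15\kappa_1,0,0)$. For $n\ge1$, *generation $n$* consists of the four points
$$
\mathbf a_n^\pm=s_n(10\kappa_n,\mp1,0,0),\qquad
\mathbf b_n=\tfrac{s_n}2(\kappa_n,-1,0,0)+\mathbf e,\qquad
\mathbf c_n=\tfrac{s_n}2(\kappa_n,-1,1,0).
$$
Let $\mathcal E$ consist of $0$, $\mathbf e$, $\mathbf a_0$ and all generations. It is compact, and so is $\mathcal C=\operatorname{conv}\mathcal E$. For $w\in\mathbb R^4$, write $\underline w=(w_1,w_2,w_3)$. Every $w\in\mathcal C$ satisfies $\|\underline w\|\le1$, $w_1,w_3\ge0$ and $0\le w_4\le1$.

With $H=\operatorname{diag}(-1,-1,-1,1)$, set
$$
\bar{\mathbb V}_i=\{0\},\qquad\bar{\mathbb Z}_1=\mathcal C,\qquad\bar{\mathbb Z}_2=H\mathcal C,\qquad\mathbf z_1^0=\mathbf a_0,\qquad\mathbf z_2^0=H\mathbf a_0,
$$
and $\mathbf v_i^0=0$. In both sets $\bar{\mathbb Z}_i$, the point nearest to $z^\circ$ is $0$. Hence $Z^\star=0$, and zero is a Lagrange multiplier.

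Write $w^q=\mathbf z_1^q$ and $\hat w^q=\hat{\mathbf z}_1^q$. With common thresholds, induction shows that the variables of agent 2 are the images under $H$ of those of agent 1. Moreover, $Y_1^q=2\rho(y^q,0)$, where
$$
y^0=0,\qquad y^{q+1}=y^q+\underline{\hat w}^{\,q+1}. \tag{17}
$$

By the optimality condition for the projection, $w^{q+1}$ minimizes over $\mathcal C$ the linear function $\ell(w)=\langle\tilde y,\underline w\rangle+\chi w_4$, with
$$
\tilde y=y^q+\underline{\hat w}^{\,q}+\frac{\underline w^{q+1}-\underline w^q+2p\underline w^q}{2\rho p},\qquad
\chi=2r+\frac{w_4^{q+1}-w_4^q+2pw_4^q}{2\rho p}.
$$
Therefore $w^{q+1}$ is a convex combination of minimizers of $\ell$ over $\mathcal E$. The choice of $r$ gives
$$
\|\tilde y-y^q\|\le r,\qquad r\le\chi\le3r. \tag{18}
$$

### 2) Location of the next iterate

Call $y$ *$n$-regular* if $\kappa_ny_1\ge100r$ and $y_3\ge0$. For such $y$, put
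$$
\xi_n=\frac{y_2}{\kappa_ny_1},\qquad\zeta_n=\frac{y_3}{\kappa_ny_1},
$$
so that $\xi_{n+1}=1000\,\xi_n$. By (17), $y_1^q$ and $y_3^q$ are nondecreasing, so $n$-regularity persists once it holds.

If $y^q$ is $n$-regular and $|y_2^q|\le y_1^q$, one iteration changes $\xi_n$ by at most $(1+\kappa_n|\xi_n|)/100\le0.02$. The inequality $|y_2|\le y_1$ holds in every range considered below. Define
$$
\mathcal C_n=\operatorname{conv}\big(\{0\}\cup\{\mathbf a_j^+,\mathbf a_j^-,\mathbf c_j:j\ge n\}\big),\qquad
\mathcal T_n=\operatorname{conv}\{\mathbf b_n,\mathbf c_n,\mathbf a_{n+1}^+\}.
$$

**Lemma 5.** *Let $y=y^q$ be $n$-regular.*

*(a) If $|\xi_n|\le500$ and $s_ny_3\le r$, then $w^{q+1}\in\mathcal C_n$. In this case, $w^{q+1}=\mathbf a_n^\pm$ if $\pm\xi_n\ge20$, and $w^{q+1}\ne\mathbf a_n^\pm$ if $\pm\xi_n\le9$.*

*(b) If $4\le\xi_n\le9$ and $y_1\ge R_n$, then $w^{q+1}\in\operatorname{conv}\{\mathbf b_n,\mathbf c_n\}$. In this case, $w^{q+1}=\mathbf c_n$ if $s_ny_3\le r$, and $w^{q+1}=\mathbf b_n$ if $\zeta_n\ge1$.*

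*(c) If $y$ is $(n+1)$-regular, $\xi_n\le9$ and $\xi_{n+1}\ge20$, then $w^{q+1}\in\mathcal T_n$.*

*Proof.* Put $\ell_n=\ell/(s_n\kappa_ny_1)$. By (18), each of the following holds with an error of at most $0.02$:
$$
\ell_n(\mathbf a_n^\pm)\approx10\mp\xi_n,\quad
\ell_n(\mathbf c_n)\approx\frac{1-\xi_n+\zeta_n}2,\quad
\ell_n(\mathbf b_n)\approx\frac{1-\xi_n}2+\frac{\chi}{s_n\kappa_ny_1}. \tag{19}
$$
Call $0$, $\mathbf e$ and the points of generations $j>n$ *later*. Since $s_j\le s_n/100$ for $j>n$, every later point satisfies
$$
\ell_n\ge-(|\xi_n|+1)/100. \tag{20}
$$
As $\ell(0)=0$, a point with $\ell>0$ is never a minimizer. This excludes $\mathbf e$. We record four further facts.

(i) If $|\xi_n|\le500$, then $\ell>0$ at $\mathbf a_0$ and on every generation $j<n$. For the generations, apply (19) at index $j$, where $|\xi_j|\le1/2$. For $\mathbf a_0$, use $\ell(\mathbf a_0)\ge y_1/2-15\kappa_1|y_2|-r>0$.

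(ii) If $s_ny_3\le r$, then no $\mathbf b_j$ with $j\ge n$ is a minimizer, because
$$
\ell(\mathbf b_j)-\ell(\mathbf c_j)=\chi-s_j\tilde y_3/2\ge r-s_n(y_3+r)/2>0 .
$$

(iii) If $\pm\xi_n\le9$, then $\ell(\mathbf a_n^\pm)>0$ by (19).

(iv) If $\pm\xi_n\ge20$, then $\ell$ is strictly smaller at $\mathbf a_n^\pm$ than at all other points of generation $n$ and at all later points. Indeed, $\ell_n(\mathbf a_n^\pm)\le10.02-|\xi_n|$. The other points of generation $n$ have $\ell_n\ge0.48-|\xi_n|/2$, and the later points obey (20).

Part (a) follows from (i)–(iv).

In part (b), $\chi/(s_n\kappa_ny_1)\le0.1$. Hence $\ell_n(\mathbf b_n)\le-1.38$, while later points have $\ell_n\ge-0.1$. By (i) and (iii), only $\mathbf b_n$ and $\mathbf c_n$ can be minimizers. If $s_ny_3\le r$, then (ii) excludes $\mathbf b_n$. If $\zeta_n\ge1$, then $\ell_n(\mathbf c_n)-\ell_n(\mathbf b_n)\ge0.36$, which excludes $\mathbf c_n$.

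Part (c) follows from (i) and (iii) at index $n$, and (iv) at index $n+1$. ∎

We also need a distance estimate. All generators of $\mathcal C_n$ other than $\mathbf a_n^\mp$ lie within $1.6s_n$ of $\mathbf a_n^\pm$. Therefore
$$
\|w-\mathbf a_n^\pm\|\le2s_n\ \text{ on }\mathcal C_n,\quad\text{with equality exactly at }w=\mathbf a_n^\mp. \tag{21}
$$

### 3) Construction of the thresholds

We choose $\sigma^q$ after $w^q$ has been computed. The iteration is deterministic, so this defines a fixed sequence.

Call iteration $q$ *$n$-ready* if $\sigma^q=2s_n$, $\hat w^q\in\{\mathbf a_n^+,\mathbf a_n^-\}$, and $y^q$ is $n$-regular with
$$
y_1^q\le R_n,\qquad s_ny_3^q\le r,\qquad|\xi_n(y^q)|\le40 .
$$

*Initial stage.* Start with threshold $3$, which exceeds the diameter of $\mathcal C$. No broadcast occurs, so $y^q=q\,\underline{\mathbf a}_0$ and $\xi_1=30$. Let $\tau_0$ be the first $q$ for which $y^{q-1}$ is $1$-regular. Lemma 5(a) gives $w^{\tau_0}=\mathbf a_1^+$. Setting $\sigma^{\tau_0}=2s_1$ causes a broadcast and makes $\tau_0$ $1$-ready.

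The next three stages lead from an $n$-ready iteration to an $(n+1)$-ready one, through an iterate with $w_4>1/2$.

*Stage A: zigzag.* Keep the threshold at $2s_n$. By Lemma 5(a) and (21), a broadcast occurs exactly when the new iterate is the member of $\{\mathbf a_n^+,\mathbf a_n^-\}$ not currently held. Thus $\hat w$ stays in this pair and $y_3$ is constant.

If $\pm\xi_n(y^q)\ge20$, then $\hat w^{q+1}=\mathbf a_n^\pm$ and $|\xi_n|$ decreases. Otherwise $|\xi_n(y^{q+1})|\le20.02$. So $|\xi_n|\le40$ persists, and the preceding statements hold by induction.

In each iteration, $y_2$ moves by $s_n$ and $y_1$ grows by $10\kappa_ns_n$. By Lemma 5(a), $y_2$ turns downward only where $\xi_n>9$, and upward only where $\xi_n<-9$. While $y_1\le2R_n$, we have $|y_2|\le80\kappa_nR_n$. A monotone sweep of $y_2$ then adds at most $1600\kappa_n^2R_n\le R_n/500$ to $y_1$. Hence a complete sweep takes place with $R_n\le y_1\le2R_n$. It visits $\xi_n\in[8,9]$, since $\xi_n$ moves in steps of at most $0.02$.

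Let $\tau_n$ be the first $q$ in this stage with $y_1^{q-1}\ge R_n$ and $\xi_n(y^{q-1})\in[8,9]$. Then
$$
\eta:=y_1^{\tau_n-1}\in[R_n,2R_n]. \tag{22}
$$
Lemma 5(b) gives $w^{\tau_n}=\mathbf c_n$. Set $\sigma^{\tau_n}=5s_{n+1}$. Since $\|\mathbf c_n-\mathbf a_n^\pm\|\ge s_n/2>5s_{n+1}$, the point $\mathbf c_n$ is broadcast.

*Stage B: excursion.* Keep the threshold at $5s_{n+1}$. By (22), $y$ is now $(n+1)$-regular. Every $w\in\mathcal T_n$ satisfies
$$
w_2\le-s_{n+1},\qquad10\kappa_{n+1}s_{n+1}\le w_1\le\kappa_n|w_2|,\qquad0\le w_3\le|w_2|. \tag{23}
$$

Put $D^q=y_2^{\tau_n-1}-y_2^q$. Suppose that $\hat w^{\tau_n},\dots,\hat w^q\in\mathcal T_n$ and $y_2^q\ge-\kappa_ny_1^q$. Then $y_1^q\le\eta+\kappa_nD^q$ and $D^q\le9\kappa_n\eta+\kappa_ny_1^q$. It follows that
$$
D^q\le11\kappa_n\eta,\qquad y_1^q\le1.01\eta,\qquad y_3^q\le r/s_n+D^q\le R_n. \tag{24}
$$
Since $D^q$ grows by at least $s_{n+1}$ per iteration, these suppositions can hold for only finitely many $q$.

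By Lemma 5(c) and induction, the iterates and the broadcast values remain in $\mathcal T_n$ as long as $\xi_{n+1}\ge20$. The condition $\xi_n\le9$ persists because $y_2$ decreases and $y_1$ increases. By (24), there is therefore a first $q'>\tau_n$ with $\xi_{n+1}(y^{q'-1})\le30$, and this value exceeds $29$.

Let $k$ be the first index from $\tau_n$ onward with $\xi_n(y^k)\le5$. Then $\xi_n(y^k)\ge4$ and $k+1<q'$. By Lemma 5(b), the iterates $w^{\tau_n},\dots,w^k$ lie in $\operatorname{conv}\{\mathbf b_n,\mathbf c_n\}$, where $w_3=(1-w_4)|w_2|$.

Suppose that all of them have $w_4\le1/2$. Then the corresponding broadcast values have $w_3\ge|w_2|/2$, and (24) gives
$$
y_3^k\ge\tfrac12D^k\ge\tfrac12\kappa_n(8\eta-5y_1^k)\ge\kappa_ny_1^k .
$$
Lemma 5(b) now gives $w^{k+1}=\mathbf b_n$. In every case,
$$
w_4^q>1/2\quad\text{for some }q\in[\tau_n,k+1]. \tag{25}
$$

*Stage C: restart.* By (16) and (24), we have $s_{n+1}y_3\le r$. Lemma 5(a) at index $n+1$ thus gives $w^{q'}=\mathbf a_{n+1}^+$. There are two cases.

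- If $\|\hat w^{q'-1}-\mathbf a_{n+1}^+\|\ge2s_{n+1}$, set $\sigma^{q'}=2s_{n+1}$. Then $\mathbf a_{n+1}^+$ is broadcast.
- Otherwise, keep the threshold at $5s_{n+1}$. While $-20<\xi_{n+1}\le30$, the iterates lie in $\mathcal C_{n+1}$. By (21), they are within $4s_{n+1}$ of $\hat w^{q'-1}$. So no broadcast occurs, the held value stays in $\mathcal T_n$, and both (24) and $\xi_{n+1}\le30$ persist. Hence there is a first $q''>q'$ with $\xi_{n+1}(y^{q''-1})\le-20$, and this value exceeds $-21$. Lemma 5(a) gives $w^{q''}=\mathbf a_{n+1}^-$. By (23), its second coordinate exceeds that of the held value by at least $2s_{n+1}$. Setting $\sigma^{q''}=2s_{n+1}$ causes it to be broadcast.

At the final broadcast in either case, we have $y_1\le1.01\eta+1\le R_{n+1}$, $y_3\le R_n$ and $|\xi_{n+1}|\le31$. That iteration is $(n+1)$-ready, which completes the induction.

### 4) Comparison with the envelope

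The thresholds take the values $3,\,2s_1,\,5s_2,\,2s_2,\,5s_3,\dots$ in this order, so they are positive and nonincreasing.

Every value held before iteration $\tau_n$ has first coordinate at least $10\kappa_ns_n$. By (17), (22) and (16),
$$
\tau_n-1\le\frac{2R_n}{10\kappa_ns_n}=\frac{6r}{(\kappa_ns_n)^2}\le m_n .
$$
For $\tau_{n-1}\le q<\tau_n$, it follows that $\sigma^q\le5s_n\le\bar\sigma_{m_n}\le\bar\sigma_q$.

It remains to treat $q<\tau_0$. Multiply the sets, $z^\circ$, the initial points and the thresholds by $\lambda=\min\{1,\bar\sigma_{\tau_0}/3\}>0$. Since the costs are quadratic, all iterates are multiplied by $\lambda$. The thresholds now lie beneath $\bar\sigma$ for every $q$, and (25) gives
$$
\limsup_{q\to\infty}\|Z^q-Z^\star\|\ge\lambda/2>0 .\qquad∎
$$
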